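# Gaussian Multiplier Bootstrap for the $k$th Largest Coordinate under Arbitrary Covariance: The Optimal Range of $k$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how large $k$ may be in the Gaussian and multiplier bootstrap approximations of the $k$th largest coordinate of a sum of $n$ independent high-dimensional vectors. The known bound for unrestricted covariance requires $k\ll n^{1/8}$. We prove validity for $k\le n^{1-\eta}$, for every $\eta>0$, with no condition on the correlations. The exponent $1$ is optimal. For arbitrary $k$ and arbitrary means, both approximations remain valid up to a change of $kn^{-1/2+\eta}$ in the rank. The exponent $1/2$ is also optimal. In particular, a small rank correction makes the bootstrap critical value valid for every $k$.

## 1. Introduction

Large-scale testing procedures often tolerate a number of false rejections. The probability of $k$ or more false rejections is governed by the $k$th largest null statistic, whose quantiles are usually estimated by resampling [14]. When there are very many hypotheses, the relevant $k$ is large, and the statistics may be strongly correlated or nearly duplicated. One therefore needs to know for which $k$ the bootstrap works without any knowledge of the dependence.

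Let $X_1,\dots,X_n$ be independent centered vectors in $\mathbb R^p$ with average $\bar X$. Let $e_1,\dots,e_n$ be iid standard normal variables, independent of the data. Put
$$T=\frac1{\sqrt n}\sum_{i=1}^nX_i,\qquad G=\frac1{\sqrt n}\sum_{i=1}^ne_i(X_i-\bar X),$$
and let $Q$ be centered Gaussian with the covariance matrix of $T$. For $x\in\mathbb R^p$, $x_{(k)}$ is the $k$th largest coordinate and $x_{[k]}$ is the $k$th largest absolute coordinate.

For $k=1$, the theory was initiated by Chernozhukov, Chetverikov and Kato [3, 4] and refined in [5]. Rates near $n^{-1/2}$ for general covariance were recently obtained in [6, 12]. Kozbur [11] proved an anti-concentration bound for $Q_{(k)}$ that is linear in $k$. Ding, Li, Shi, Sun and Zhang [8] bounded the Gaussian and bootstrap errors for $T_{(k)}$ and $T_{[k]}$ by a multiple of $k^2\{B_n^2\ln^5(pn)/n\}^{1/4}$, where $B_n$ is a sub-exponential envelope. Song and Feng [15] derived second-order expansions for fixed $k$. Qin, Yao, Zhao and Zhou [13] showed that a $k$-out-of-$p$ threshold of halfspaces can have Gaussian surface area of order $k$. An argument that smooths at scale $n^{-1/2}$ and uses anti-concentration uniformly in the mean therefore cannot pass $k\approx\sqrt n$.

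We show that the critical order is $k\approx n$ (Theorems 4.1 and 4.2). We also show that, for any thresholds, the number of exceedances of $T$ has the law of that of $Q$ up to a relative error $n^{-1/2+\eta}$ (Theorem 5.1).

The main step compares Gaussian laws with nearby covariance matrices. We extend the segment between the two matrices far beyond its ends. Along this line, the exceedance count is close in law to a random polynomial of bounded degree. A crude comparison over the long segment then yields a finer one over the short segment, and this can be iterated.

Several ingredients have precedents. Conditioning on dominant directions is the idea of principal factor approximation [10]. Normal approximation from small eigenvalues appears in [1, 7]. The passage from crude to sharp bounds through polynomials is inspired by [2], and the martingale construction by [9]. We also use Maurey's sampling argument and the random thinning of [8, 13].

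We use the following notation. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_F$ the Frobenius norm. We write $P_U$ for the orthogonal projection onto $U$, $\mathcal N$ for a normal law, and $\mathbb P^*$ for probability given the data. Set $\sigma_j^2=\operatorname{Var}Q_j$ and
$$N_y(x)=\#\{j:x_j>y_j\}.$$
The constants $C$, and those in $\lesssim$, depend only on the fixed exponents in the statement at hand. Throughout, $n$ is sufficiently large in terms of these exponents.

## 2. Threshold averages

For real random variables, or their laws, define
$$\mathfrak d_\rho(\xi,\zeta)=\sup_z\max\{\mathbb P(\xi\le z)-\mathbb P(\zeta\le z+\rho),\ \mathbb P(\zeta\le z)-\mathbb P(\xi\le z+\rho)\}.$$
This quantity is convex in the pair of laws. It is at most $\mathbb P(|\xi-\zeta|>\rho)$ under any coupling, and it satisfies a triangle inequality in which the values of $\rho$ add.

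A *threshold average* is a function $F(x)=\int\mathbf 1\{\pm x_j>t\}\,d\pi$, where $\pi$ is a probability measure on the triples $(\pm,j,t)$. If $\hat F$ averages $q$ indicators drawn independently from $\pi$, then
$$\mathbb E|\hat F(x)-F(x)|\le q^{-1/2}\quad\text{for every }x.\tag{1}$$
The hypotheses of Propositions 3.1 and 3.2 survive selecting, repeating and changing the signs of coordinates. After sampling we may thus write $\hat F(x)=q^{-1}N_y(x)$ on $\mathbb R^q$.

For unit vectors $u_1,\dots,u_q\in\mathbb R^d$ and real $y_1,\dots,y_q$, put
$$f(x)=q^{-1}\sum_j\mathbf 1\{u_j^{\rm T}x>y_j\}.$$
Let $P_{ij}$ project onto $\operatorname{span}(u_i,u_j)$. The family is *$(\theta,\alpha)$-diffuse* if
$$q^{-1}\sum_ju_ju_j^{\rm T}\preceq\theta I,\qquad q^{-2}\sum_{(i,j):\ \sin\angle(u_i,u_j)\le\alpha}P_{ij}\preceq\theta^2I.$$
The second sum includes $i=j$. In the next three lemmas, $\theta\ge1/n$.

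**Lemma 2.1.** *Let the family be $(\theta,1/8)$-diffuse, let $g\sim\mathcal N(0,I)$, and let $\zeta$ be normal with the mean and variance of $f(g)$. For all thresholds and all $L\ge1$,*
$$\mathfrak d_{L\theta}(f(g),\zeta)\lesssim L^{-1/3}\ln n.$$

Any family becomes diffuse once a few directions are removed. Let $\tilde u_j\in\mathbb R^d\oplus\mathbb R^q$ consist of $u_j$ and $1/n$ times the $j$th basis vector.

**Lemma 2.2.** *If $q\ge1/\theta$, there is a subspace $U\subseteq\mathbb R^d$ with $\dim U\lesssim\theta^{-1}\ln^2n$ such that the normalized vectors $(I-P_U)\tilde u_j$ are $(5\theta,1/2)$-diffuse.*

**Lemma 2.3.** *Fix $a>0$ and put $L=n^a$. Let $1/\theta\le q\le n^2$, and take $U$ from Lemma 2.2. Let $R$ be symmetric with $\|R\|\vee\|P_URP_U\|_F\le1/L$, and let $g_s\sim\mathcal N(0,I+sR)$. For all thresholds, there is a random real polynomial $Y$ of degree at most $D=D(a)$ such that $\mathbb E\max_{[-1,1]}|Y|\lesssim1$ and*
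$$\mathfrak d_{CL\theta}(f(g_s),Y(s))\lesssim L^{-1/3}\ln n,\qquad -1\le s\le1.$$

The last lemma supplies the gain in resolution.

**Lemma 2.4.** *Let $Y$ be a random real polynomial of degree at most a fixed $D$, with $\mathbb E\max_{[-1,1]}|Y|\lesssim1$. Let $K\ge2$ and $\rho\ge1/n$, and let $\nu$ be the centered Cauchy law of scale $1/K$. For $0<t<1/(2DK)$,*
$$\mathfrak d_{2DK^2t\rho}(Y(t),Y(0))\lesssim\Big\{\frac1K+\int_{-1}^1\mathfrak d_\rho(Y(s),Y(0))\,\nu(ds)\Big\}\ln n.$$

## 3. Theoretical preparations

### 3.1. Gaussian-to-Gaussian comparison

Let $\Sigma\succeq0$ be $p\times p$ with positive diagonal. Consider at most $m$ independent pairs $(\mu_i,H_i)$, each consisting of a centered vector and a centered symmetric matrix. The two members of a pair may be dependent. Assume that the following hold almost surely, for some nonrandom $\Gamma_i\succeq0$ and $\Lambda,\gamma>0$.

(L1) $\pm H_i\preceq\Lambda\Gamma_i$ and $\sum_i\Gamma_i\preceq\Sigma$.

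(L2) $\Gamma_{i,jj}\vee\mu_{ij}^2\le\Sigma_{jj}/m$.

(L3) $\Lambda^2\Gamma_i\preceq\gamma\Sigma$.

Put $\mu=\sum\mu_i$ and $H=\sum H_i$. For a threshold average $F$, define
$$\mathcal D_\rho=\mathbb E\,\mathfrak d_\rho\big(F(\mathcal N(\mu,\Sigma+H)),\,F(\mathcal N(\mu,\Sigma))\big).$$
The distance is computed given the pairs, and is set to $1$ if $\Sigma+H\not\succeq0$.

**Proposition 3.1 (Covariance perturbation).** *For every $\eta\in(0,1)$ there is $c>0$ with the following property. If (L1)–(L3) hold, $p\le n^2$, $\gamma\le\ln^{-3}n$ and $\epsilon\ge n^{-1}\vee(\Lambda/\sqrt m)$, then $\mathcal D_{n^\eta\epsilon}\lesssim n^{-c}$.*

### 3.2. Distributional approximation

**Proposition 3.2 (Replacement of a block).** *For every $\eta\in(0,1)$ there is $c>0$ with the following property. Let $\xi_1,\dots,\xi_m$, $m\le n$, be independent and centered in any dimension, with $\|\xi_i\|_\infty\le1$. Let $Z$ be the Gaussian analog of $\sum\xi_i$. Let $Z'$ be an independent centered Gaussian vector with all variances at least $m$. For every threshold average $F$ and $\rho=n^\eta/\sqrt m$,*
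$$\mathfrak d_\rho\Big(F\big(Z'+\textstyle\sum\xi_i\big),F(Z'+Z)\Big)+\mathbb E\,\mathfrak d^*_\rho\Big(F\big(Z'+\sum e_i\xi_i\big),F(Z'+Z)\Big)\lesssim n^{-c},$$
*where $\mathfrak d_\rho^*$ is computed given the $\xi_i$.*

For the data we use three conditions, with $B_n\ge1$.

(C1) $\mathbb E\exp(|X_{ij}|/B_n)\le2$ for all $i,j$.

(C2) $\sigma_j\ge1$ for all $j$.

(C3) $B_n\ln(pn)\le n^c$.

Any fixed positive lower bound in (C2) reduces to $1$ by scaling. Given $y\in\mathbb R^p$, let
$$M(s)=\#\{j:|Q_j-y_j|\le s\sigma_j\}.$$

**Proposition 3.3 (Distributional approximation).** *For every $\eta\in(0,1/2)$ there is $c_1\in(0,1/4)$ such that the following holds for all sufficiently small $c>0$. Assume (C1)–(C3), and put $\Xi=n^{\eta-1/2}\{M(n^{-c_1})+1\}$. For all $y$ and $z$,*
$$\mathbb P(N_y(Q)\le z-\Xi)-Cn^{-c}\le\mathbb P(N_y(T)\le z)\le\mathbb P(N_y(Q)\le z+\Xi)+Cn^{-c}.$$
*The same holds for $\mathbb P^*(N_y(G)\le z)$, with $Cn^{-c}$ replaced by a nonnegative random variable of mean at most $Cn^{-c}$.*

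### 3.3. Anti-concentration inequality

The count $N_y(Q)$ may have large atoms, for instance when coordinates are repeated. We therefore measure its concentration relative to the number of coordinates near their thresholds.

**Proposition 3.4 (Anti-concentration).** *Let $Q$ be centered Gaussian with positive variances.*

*(i) For all $y$ and $s>0$, $\mathbb P\{M(s)>8(N_y(Q)+1)\}\lesssim s\ln^{3/2}(2p)$.*

*(ii) Fix $\eta\in(0,1/2)$ and $c_1\in(0,1/4)$, and let $c>0$ be sufficiently small. Suppose that $\ln(pn)\le n^c$, and that the ratios $y_j/\sigma_j$ are all at least $n^{-2c}$ or all at most $-n^{-2c}$. For every integer $1\le k\le n^{1-\eta}$,*
$$\mathbb P\Big(|N_y(Q)-k+\tfrac12|\le n^{\eta/4-1/2}\{M(n^{-c_1})+1\}\Big)\lesssim n^{-c}.$$

## 4. Kolmogorov–Smirnov distances for $T_{[k]}$ and $T_{(k)}$

Let $c^{[G]}_{1-\alpha}(k)$ and $c^G_{1-\alpha}(k)$ be the conditional $(1-\alpha)$th quantiles of $G_{[k]}$ and $G_{(k)}$. In this section and the next, $\eta\in(0,1/2)$ is arbitrary, and $c>0$ depends only on $\eta$.

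**Theorem 4.1 (Gaussian and bootstrap approximations for $T_{[k]}$).** *Assume (C1)–(C3), and let $k\le n^{1-\eta}\wedge(p/2)$. Then*
$$\sup_t|\mathbb P(T_{[k]}\le t)-\mathbb P(Q_{[k]}\le t)|+\mathbb E\sup_t|\mathbb P^*(G_{[k]}\le t)-\mathbb P(Q_{[k]}\le t)|\lesssim n^{-c},$$
*and, uniformly in $\alpha\in(0,1)$,*
$$\big|\mathbb P\big(T_{[k]}>c_{1-\alpha}^{[G]}(k)\big)-\alpha\big|\lesssim n^{-c}.$$

**Theorem 4.2 (Gaussian and bootstrap approximations for $T_{(k)}$).** *Assume (C1)–(C3), and let $k\le n^{1-\eta}\wedge p$. With suprema over $|t|\ge n^{-c}$,*
$$\sup_t|\mathbb P(T_{(k)}\le t)-\mathbb P(Q_{(k)}\le t)|+\mathbb E\sup_t|\mathbb P^*(G_{(k)}\le t)-\mathbb P(Q_{(k)}\le t)|\lesssim n^{-c}.$$
*Moreover, uniformly in $0<\alpha\le\frac12-k/p-n^{-c}$,*
$$\big|\mathbb P\big(T_{(k)}>c_{1-\alpha}^{G}(k)\big)-\alpha\big|\lesssim n^{-c}.$$

**Remark 1 (The exponent $1$ is optimal).** Let the $X_{ij}$ be independent random signs, with $p=2k$ and $k/n\to\infty$. The sample median $Q_{[k]}$ lies, with probability tending to one, in a nonrandom interval of length $o(n^{-1/2})$. The distribution function of $T_{[k]}$ takes at most two values on that interval. Since $Q_{[k]}$ has a continuous law, the Kolmogorov–Smirnov distance is at least $1/4-o(1)$.

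## 5. Order statistics of arbitrary rank

The next result has no restriction on $k$. It also allows arbitrary means, since $(x-y)_{(k)}\le0$ is equivalent to $N_y(x)<k$.

**Theorem 5.1 (Approximation in rank).** *Assume (C1)–(C3). For any $y\in\mathbb R^p$ and any integer $k\ge1$, put $\kappa=\lfloor kn^{\eta-1/2}\rfloor$. Then*
$$\mathbb P(N_y(Q)<k-\kappa)-Cn^{-c}\le\mathbb P(N_y(T)<k)\le\mathbb P(N_y(Q)<k+\kappa)+Cn^{-c}.$$
*With probability at least $1-Cn^{-c}$, the same inequalities hold for $\mathbb P^*(N_y(G)<k)$.*

When $k<n^{1/2-\eta}$ we have $\kappa=0$, so no change of rank is needed.

**Corollary 5.1 (Error control for every $k$).** *Assume (C1)–(C3). For all $1\le k\le p$ and $\alpha\in(0,1)$,*
$$\mathbb P\big(T_{(k)}>c^G_{1-\alpha}(k-2\kappa)\big)\vee\mathbb P\big(T_{[k]}>c^{[G]}_{1-\alpha}(k-2\kappa)\big)\le\alpha+Cn^{-c}.$$

**Remark 2 (The exponent $1/2$ is optimal).** Let $n$ be even and $k/\sqrt n\to\infty$. Let $X_i$ consist of $k$ independent signs followed by their negatives. Then $N_0(Q)=k$ almost surely, while $k-N_0(T)$ is binomial with mean asymptotic to $k\sqrt{2/(\pi n)}$. Hence $N_0(T)<k-k/(2\sqrt n)$ with probability tending to one. The example also shows why $t=0$ must be excluded in Theorem 4.2.

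## 6. A concluding remark

Dependence among the coordinates does not reduce the polynomial range of ranks for which the multiplier bootstrap is valid: the exponent is already attained by independent signs. Our results are sharp in the exponents of $k$ and $\kappa$, but not in the error rate. The constant $c(\eta)$ is small, and for fixed $k$ the bounds of [6, 8, 12, 15] are better. The optimal rate for large $k$, and general functions of the top $k$ coordinates, are not treated here.

## 7. Technique details

We use four standard facts.

**(F1)** [16] If $A_i$ are independent centered symmetric $d\times d$ matrices with $A_i^2\preceq V_i$ for nonrandom $V_i$, then
$$\mathbb P\big(\|\textstyle\sum A_i\|\ge t\big)\le2d\exp\{-t^2/(8\|\sum V_i\|)\}.$$
If $A_1,\dots,A_m$ are iid with mean $I$ and $0\preceq A_i\preceq bI$, their average is $\succeq I/2$ with probability at least $1-de^{-m/(8b)}$.

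**(F2)** (Nazarov; [4, Lemma A.1].) The maximum of at most $p$ jointly Gaussian variables, with unit variances and arbitrary means, lies in a given interval of length $s$ with probability at most $Cs\sqrt{\ln(2p)}$.

**(F3)** If $\Sigma\succeq I$, the total variation distance between $\mathcal N(\mu,\Sigma)$ and $\mathcal N(\mu',\Sigma')$ is at most $C(\|\mu-\mu'\|+\|\Sigma-\Sigma'\|_F)$.

**(F4)** Let $u_j$ be unit vectors with $\|\sum u_ju_j^{\rm T}\|\le\lambda$. The Schur product theorem gives $\|\sum b_ju_j^{\otimes l}\|^2\le\lambda\sum b_j^2$ for $l\ge1$, in the Euclidean tensor norm. By Hermite expansion, $\operatorname{Var}\sum h_j(u_j^{\rm T}g)\le\lambda\sum\operatorname{Var}h_j(u_j^{\rm T}g)$ for $g\sim\mathcal N(0,I)$.

### 7.1. Proof of Lemma 2.1

**Step 1.** Put $V(x)=\operatorname{Var}f(x+g)$. We show that, for all thresholds,
$$\|\nabla V\|^2\lesssim\theta^2V\ln n.\tag{2}$$
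Let $c_{j,l}(x)$ be the orthonormal Hermite coefficients of $t\mapsto\mathbf 1\{u_j^{\rm T}x+t>y_j\}$. For a unit vector $v$,
$$\sum_lc_{j,l}^2\le1,\qquad\partial_vc_{j,l}=\sqrt{l+1}\,c_{j,l+1}\,u_j^{\rm T}v,\qquad V=\sum_{l\ge1}\Big\|q^{-1}\sum_jc_{j,l}u_j^{\otimes l}\Big\|^2.$$
Write $V=V'+V''$, where $V'$ contains the terms with $l\le l_0=\lceil C\ln n\rceil$. By (F4),
$$\sum_{1\le l\le l_0}\Big\|q^{-1}\sum_j(\partial_vc_{j,l})u_j^{\otimes l}\Big\|^2\le(l_0+1)\frac\theta q\sum_j(u_j^{\rm T}v)^2\le(l_0+1)\theta^2.$$
Thus $V'$ satisfies (2).

Next, $V''=q^{-2}\sum_{i,j}K_{ij}$, where $K_{ij}=\sum_{l>l_0}r_{ij}^lc_{i,l}c_{j,l}$ and $r_{ij}=u_i^{\rm T}u_j$. For any index set $\mathcal L$, the Cauchy–Schwarz inequality gives
$$\sum_{l\in\mathcal L}|r_{ij}^l\,\partial_v^2(c_{i,l}c_{j,l})|\le4\|P_{ij}v\|^2\sup_{l\in\mathcal L}(l+2)|r_{ij}|^l.\tag{3}$$
If $\sin\angle(u_i,u_j)>1/8$, this yields $|\partial_v^2K_{ij}|\le n^{-2}\le\theta^2$ for a suitable $l_0$.

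For the other pairs, $K_{ij}$ is the probability that both indicators equal one, minus the terms with $0\le l\le l_0$. That probability is the Gaussian smoothing of a $[0,1]$-valued function of $P_{ij}x$, so its second derivative along $v$ is $O(\|P_{ij}v\|^2)$. By (3), $|\partial_v^2K_{ij}|\lesssim l_0\|P_{ij}v\|^2$.

Diffuseness now gives $\sup\|\nabla^2V''\|\lesssim\theta^2\ln n$. Since $V''\ge0$, Taylor's formula gives Glaeser's inequality $\|\nabla V''\|^2\le2V''\sup\|\nabla^2V''\|$. This proves (2).

**Step 2.** Let $B$ be standard Brownian motion. Put $\mathcal M_t=\mathbb E[f(B_1)\mid B_t]$, $\sigma^2=V(0)$ and $V_s(x)=\operatorname{Var}f(x+B_s)$. The Doob martingale of $\langle\mathcal M\rangle_1$ is $\langle\mathcal M\rangle_t+V_{1-t}(B_t)$. Itô's formula and the rescaled form of (2) give
$$\operatorname{Var}\langle\mathcal M\rangle_1=\int_0^1\mathbb E\|\nabla V_s(B_{1-s})\|^2ds\lesssim\theta^2\ln n\int_0^1\frac{\mathbb EV_s(B_{1-s})}s\,ds.$$
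Resampling the last increment of length $s$ changes each indicator with probability $O(\sqrt s)$. Hence $\mathbb EV_s(B_{1-s})\le\sigma^2\wedge C\sqrt s$. Splitting the integral at $n^{-4}$ gives $\operatorname{Var}\langle\mathcal M\rangle_1\lesssim\theta^2(\sigma^2+\theta^2)\ln^2n$.

By the Dambis–Dubins–Schwarz theorem, $\mathcal M_1-\mathcal M_0=\beta(\langle\mathcal M\rangle_1)$ for a Brownian motion $\beta$, in whose underlying filtration $\langle\mathcal M\rangle_1$ is a stopping time. With $\zeta=\mathcal M_0+\beta(\sigma^2)$,
$$\mathbb E(\mathcal M_1-\zeta)^2=\mathbb E|\langle\mathcal M\rangle_1-\sigma^2|\lesssim\theta(\sigma+\theta)\ln n.$$
If $\sigma\le L\theta$, apply Chebyshev's inequality at level $L\theta$. Otherwise apply it at level $L^{-1/3}\sigma$, and use the bound $1/\sigma$ on the density of $\zeta$. ∎

### 7.2. Proof of Lemma 2.2

Start with $U=\{0\}$. At each stage, let $w_j$ be the normalized vector $(I-P_U)\tilde u_j$, and define $P_{ij}$ from these vectors. Call $(i,j)$ *close* if $\sin\angle(w_i,w_j)\le1/2$. Below, $v$ ranges over the unit vectors of $\mathbb R^d$ orthogonal to $U$.

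- If $q^{-1}\sum(w_j^{\rm T}v)^2>\theta$ for some $v$, add $v$ to $U$.
- Otherwise call the stage *regular*. If $q^{-2}\sum_{\rm close}\|P_{ij}v\|^2>\theta^2$ for some $v$, add $v$ to $U$. If not, stop.

The norm of a positive semidefinite matrix is at most the sum of the norms of its two diagonal blocks. The $\mathbb R^q$ block of $q^{-1}\sum w_jw_j^{\rm T}$ has norm at most $1/q\le\theta$. So the whole matrix is $\preceq2\theta I$ at a regular stage, and there
$$\#\{j:|w_i^{\rm T}w_j|\ge1/2\}\le8\theta q\quad\text{for each }i.\tag{4}$$
For $x\in\mathbb R^q$ we have $\|P_{ij}x\|^2\le x_i^2+x_j^2$. By (4), the $\mathbb R^q$ block of $q^{-2}\sum_{\rm close}P_{ij}$ has norm at most $16\theta^2$. The family is therefore $(5\theta,1/2)$-diffuse when we stop.

It remains to count the steps. Adding $v$ multiplies the Gram determinant of the projections of $\tilde u_i,\tilde u_j$ by $1-\|P_{ij}v\|^2$; for $i=j$, use the squared length instead. These quantities stay in $[n^{-4},4]$. Hence, for every pair,
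$$\sum_{\rm steps}\|P_{ij}v\|^2\lesssim\ln n.\tag{5}$$
Taking $i=j$ shows that there are $O(\theta^{-1}\ln n)$ steps of the first kind.

For each $j$, divide the stages into $O(\ln n)$ consecutive epochs. In each epoch, the squared length of the projection of $\tilde u_j$ stays above $0.99$ times its value at the start of the epoch. Any two values of $w_j$ in one epoch then make an angle below $6^\circ$.

Suppose $(i,j)$ is close at a regular stage. Take the first regular stage in the current epoch of $i$, the first in the current epoch of $j$, and choose the later one. At that stage the two lines made an angle below $42^\circ$, so the pair was counted in (4). Thus only $O(\theta q^2\ln n)$ pairs are ever close at a regular stage. By (5), there are $O(\theta^{-1}\ln^2n)$ steps of the second kind. ∎

### 7.3. Proof of Lemma 2.3

Extend $R$ by zero to $\mathbb R^d\oplus\mathbb R^q$, and replace $u_j$ by $\tilde u_j$. This changes $f(g_s)$ by $O(1/n)$ in $L^1$. Write $R$ in blocks with respect to $U\oplus U^\perp$. Given $P_Ug_s=z$, the other component has law $\mathcal N(b_s,C_s)$, where
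$$b_s=sR_{21}(I+sR_{11})^{-1}z,\qquad C_s=I+sR_{22}-s^2R_{21}(I+sR_{11})^{-1}R_{12}.$$
By (F3), we may take $z$ to be standard normal for every $|s|\le1$, at a cost $O(1/L)$.

Let $w_j$ and $P_{ij}$ be as at the end of the proof of Lemma 2.2. The singular values of $S=C_s^{1/2}$ lie in $[1/2,2]$. So $S$ changes sines of angles by a factor at most $4$, and $P_{SE}\preceq4SP_ES$ for every subspace $E$. The normalized vectors $Sw_j$ are therefore $(80\theta,1/8)$-diffuse. By Lemma 2.1, we may replace the conditional law of $f(g_s)$ by $\mathcal N(\mu(s),V(s))$, where $\mu(s)$ and $V(s)$ are its mean and variance.

Outside an event of probability $1/n$,
$$\|P_{ij}R_{21}R_{11}^{h-1}z\|\le hL^{-h}\ln n\quad\text{for all }i,j\text{ and }h\ge1.$$
Set $Y=0$ on the exceptional event. Off it, $\|P_{ij}b_s\|\le1$ and $\|C_s-I\|\le2L^{-1/2}$ for all complex $s$ with $|s|\le\sqrt L$.

Both $\mu(s)$ and $\mu(s)^2+V(s)$ are averages of probabilities of fixed sets under the laws $\mathcal N(P_{ij}b_s,P_{ij}C_sP_{ij})$, which have dimension at most two. The densities of these laws continue analytically to the disc, with a common majorant of integral $O(1)$. Hence $\mu$ and $V$ are analytic and $O(1)$ on the disc.

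Choose an odd $D\ge4/a$. Let $\tilde\mu$ and $\tilde V$ be the Taylor polynomials of degree $D$, and put
$$\hat V(s)=\tilde V(s)+C(s^2/L)^{(D+1)/2}.$$
For large $C$, Cauchy's estimates show that $\hat V\ge0$ on $\mathbb R$. Indeed, the added term dominates $|\tilde V-V|$ when $|s|\le\sqrt L/2$, where $V\ge0$, and it dominates $|\tilde V|$ elsewhere.

Thus $\hat V=A_1^2+A_2^2$ with real polynomials $A_1,A_2$. A measurable choice is obtained by giving $A_1+\mathrm iA_2$ a positive leading coefficient and roots in the closed upper half-plane. With independent standard normal $\zeta_1,\zeta_2$, define
$$Y=\tilde\mu+\zeta_1A_1+\zeta_2A_2.$$
Given $z$, $Y(s)$ has law $\mathcal N(\tilde\mu(s),\hat V(s))$. On $[-1,1]$, its mean and standard deviation are within $O(1/n)$ of $\mu(s)$ and $\sqrt{V(s)}$. Both assertions follow. ∎

### 7.4. Proof of Lemma 2.4

Replace $Y$ by $0$ when $\max_{[-1,1]}|Y|>K$, at a cost $O(1/K)$. Fix $z$, and put $\varphi(x)=\ln|x-z+\mathrm iK\rho|$. On $[-K,K]$, $\varphi$ is a sum of two monotone functions, each $(K\rho)^{-1}$-Lipschitz and of oscillation $O(\ln n)$. Integrating distribution functions against them gives, for $|s|\le1$,
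$$|\mathbb E\varphi(Y(s))-\mathbb E\varphi(Y(0))|\lesssim K^{-1}+\mathfrak d_\rho(Y(s),Y(0))\ln n.$$
For $|s|>1$, Chebyshev's growth bound $|Y(s)|\le K(2|s|)^D$ shows that $|\varphi(Y(s))-\varphi(Y(0))|\lesssim\ln(n|s|)$. Consequently
$$\mathcal J=\mathbb E\int_{\mathbb R}\{\varphi(Y(s))-\varphi(Y(0))\}\,\nu(ds)$$
is bounded by a multiple of the right-hand side in the lemma.

Factor the polynomial $\Psi=Y-z+\mathrm iK\rho$. For each root $w$, the Poisson formula gives
$$\int\ln\frac{|s-w|}{|w|}\,\nu(ds)=\frac12\ln\frac{(\operatorname{Re}w)^2+(|\operatorname{Im}w|+1/K)^2}{|w|^2}\ge\frac12\ln\Big(1+\frac1{K^2|w|^2}\Big).$$
So $\Psi$ has a root of modulus at most $1/K$ with probability at most $2\mathcal J/\ln2$.

If there is no such root, then $|\Psi(t)/\Psi(0)-1|\le(1+Kt)^D-1\le\lambda:=2DKt<1$. Therefore
$$|Y(t)-Y(0)|\le\lambda\{|Y(0)-z|+K\rho\}.$$
Thus $Y(0)\le z$ implies $Y(t)\le z+\lambda K\rho$, and $Y(0)>z$ implies $Y(t)>z-\lambda K\rho$. Since $z$ was arbitrary, the lemma follows. ∎

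### 7.5. Proof of Proposition 3.1

Write $\Sigma=AA^{\rm T}$ with $A$ of full column rank. For a symmetric matrix $\Gamma$ with range in that of $\Sigma$, define $\hat\Gamma$ by $\Gamma=A\hat\Gamma A^{\rm T}$. By (L1), $\hat H_i=\Lambda\hat\Gamma_i^{1/2}S_i\hat\Gamma_i^{1/2}$ with $\|S_i\|\le1$. Hence
$$\hat H_i^2\preceq\Lambda^2\|\hat\Gamma_i\|\hat\Gamma_i,\qquad\sum\hat\Gamma_i\preceq I.\tag{6}$$
If $\gamma\le\ln^{-2}n$, then (F1) gives $\pm H\preceq\Sigma$ with probability at least $1-1/n$.

Put $a=\eta/9$, $L=n^a$, $K=n^{a^2}$ and $\rho_h=K^{3h}L^{5-h}$. We prove the following for integers $0\le h\le1/a$, for all threshold averages and all systems satisfying (L1)–(L3) with $p\le n^2$:
$$\frac\Lambda{\sqrt m}\le L^{-h},\quad\gamma\le32^{-h}\ln^{-2}n\quad\Longrightarrow\quad\mathcal D_{\rho_h}\lesssim K^{-1}\ln^Cn.\tag{7}$$
This suffices. We may assume $\epsilon\le1$, and the largest $h$ with $\epsilon\le L^{-h}$ has $\rho_h\le L^9\epsilon$. For $h\le5$, (7) holds because $\rho_h\ge1$. Let $h\ge6$, and assume (7) for $h-1$.

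**Step 1: Sampling and splitting.** Normalize $\Sigma_{jj}=1$. Put $\theta=L^{4-h}$ and $q=\lceil\theta^{-2}\rceil\le n^2$, so that $\Lambda^2q/m\le2L^{-8}$.

By (1), some fixed sample of $q$ indicators satisfies $\mathbb P(|\hat F-F|>L\theta)\le2/L$ under both Gaussian laws, averaged over the pairs. We may therefore assume $p=q$ and $F=q^{-1}N_y$. From now on, $A$ and the hats refer to this sampled system.

Apply Lemma 2.2 to the rows of $A$, and let $r=\dim U\lesssim\theta^{-1}\ln^2n$. Let $I_1$ be the set of $i$ with
$$\operatorname{tr}\hat\Gamma_i\le qL^2/m,\qquad\operatorname{tr}(P_U\hat\Gamma_i)\le rL^2/m,$$
and let $I_2$ be its complement. By (6), $|I_2|\le2m/L^2$. Write $\mu^{(1)},H^{(1)}$ and $\mu^{(2)},H^{(2)}$ for the sums over $I_1$ and $I_2$.

**Step 2: Removing $H^{(1)}$.** Put $R=L\hat H^{(1)}$. For $i\in I_1$, (6) gives $(L\hat H_i)^2\preceq2L^{-4}\hat\Gamma_i$. Also,
$$\mathbb E\|P_URP_U\|_F^2\le L^2\Lambda^2\sum_{I_1}\{\operatorname{tr}(P_U\hat\Gamma_i)\}^2\le L^{4-2h}r^2\lesssim L^{-4}\ln^4n.$$
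By (F1) and Markov's inequality, $R$ satisfies the hypothesis of Lemma 2.3 with probability at least $1-1/L$. On this event, given the pairs, the lemma provides a polynomial $Y$ such that $Y(s)$ approximates
$$F_s=F\big(\mathcal N(\mu,\Sigma+sLH^{(1)})\big),\qquad|s|\le1.$$

For each fixed $|s|\le1$, the pairs $(\mu_i,\,sLH_i\mathbf 1\{i\in I_1\})$ satisfy (L1)–(L3) with $\Gamma_i\mathbf 1\{i\in I_1\}$, $L\Lambda$ and $\gamma=2L^{-4}$. The induction hypothesis therefore gives
$$\mathbb E\,\mathfrak d_{\rho_{h-1}}(F_s,F_0)\lesssim K^{-1}\ln^Cn.$$
Apply Lemma 2.4 given the pairs, with $t=1/L$ and $\rho=\rho_{h-1}+CL\theta$, and take expectations. Since $L\theta\le\rho_{h-1}/L$ and $K\le L^{1/3}$,
$$\mathbb E\,\mathfrak d_{CK^2\rho_{h-1}/L}(F_{1/L},F_0)\lesssim K^{-1}\ln^Cn.\tag{8}$$

**Step 3: Removing $H^{(2)}$.** Put $\tau=64L^{-2}$ and
$$\Sigma^*=\tau\Sigma(\Sigma+\tau I)^{-1},\qquad\Sigma'=\tfrac14\Big(\Sigma^*+\tau\Sigma+\sum_{I_2}\Gamma_i\Big).$$
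Then $\Sigma'\preceq\frac34\Sigma$ and $\tau/4\le\Sigma'_{jj}\le\tau$. The pairs indexed by $I_2$ satisfy (L1) and (L2) for $\Sigma'$, with
$$\Gamma_i'=\Gamma_i/4,\qquad\Lambda'=4\Lambda,\qquad m'=\tau m/4.$$
Here $\Lambda'/\sqrt{m'}\le L^{-(h-1)}$.

To check (L3), use the parallel sum identity
$$v^{\rm T}\Sigma^*v=\min_{v_1+v_2=v}\big(v_1^{\rm T}\Sigma v_1+\tau\|v_2\|^2\big).$$
We have $\Lambda^2\Gamma_i\preceq\gamma\Sigma$, and also $\Lambda^2\Gamma_i\preceq(\Lambda^2q/m)I\preceq L^{-6}\tau I$. The triangle and Cauchy–Schwarz inequalities give $\Lambda^2\Gamma_i\preceq(\gamma+L^{-6})\Sigma^*$. So (L3) holds with
$$\gamma'=16(\gamma+L^{-6})\le32^{-(h-1)}\ln^{-2}n.$$
The induction hypothesis thus applies to this system. In particular, $\pm H^{(2)}\preceq\Sigma'$ with probability at least $1-1/n$.

On the event of Step 2, $\Sigma+H^{(1)}-\Sigma'\succeq\Sigma/8$. Draw
$$x\sim\mathcal N(\mu^{(1)},\Sigma+H^{(1)}-\Sigma'),$$
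independently of the pairs in $I_2$. The laws $\mathcal N(\mu,\Sigma+H)$ and $\mathcal N(\mu,\Sigma+H^{(1)})$ are obtained by adding to $x$ a vector with law $\mathcal N(\mu^{(2)},\Sigma'+H^{(2)})$ or $\mathcal N(\mu^{(2)},\Sigma')$.

By Hoeffding's inequality and Gaussian tails, either added vector has sup norm at most $L^{-1}\ln n$, except with probability $O(1/n)$. Only the indicators with $|x_j-y_j|\le L^{-1}\ln n$ can then change. Their expected proportion is $O(L^{-1}\ln n)$, so their proportion is at most $K/L$ except with probability $O(K^{-1}\ln n)$.

Apply the induction hypothesis to the average of these indicators, given $x$ and the pairs in $I_1$. By convexity,
$$\mathbb E\,\mathfrak d_{K\rho_{h-1}/L}\big(F(\mathcal N(\mu,\Sigma+H)),F_{1/L}\big)\lesssim K^{-1}\ln^Cn.\tag{9}$$
The resolutions in Step 1, (8) and (9) add up to $O(K^2\rho_{h-1}/L)=O(\rho_h/K)$. This proves (7). ∎

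### 7.6. Proof of Proposition 3.2

**Step 1: Reductions.** By (1), we may assume that the dimension is $n$. Adding an independent $\mathcal N(0,I)$ vector to $Z'$ changes $F$ by $O(m^{-1/2})$ in $L^1$. So we may assume that $Z'$ has covariance $\Sigma_0\succeq I$. By (F3), entrywise errors $O(n^{-3})$ in the Gaussian means and covariances below are then negligible.

Generate $\xi_i$ by drawing $2^J\asymp n^{10}$ independent copies and selecting one with $J$ fair signs. By Hoeffding's inequality, with probability at least $1-1/n$, all empirical first and second moments of the copies are within $n^{-4}$ of the true ones. Condition on such copies. Each $\xi_i$ is now a function of $J\lesssim\ln n$ signs.

**Step 2: Revealing the signs slowly.** Put $\tau=\ln^{-4}n$. Let $\zeta$ be standard normal conditioned on $|\zeta|\le\ln n$, and let $\sigma^2=\mathbb E\zeta^2$. Update the mean $\beta$ of a sign by
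$$\beta'=\beta+\tau(1-\beta^2)\zeta,$$
using a fresh copy of $\zeta$. This multiplies the probability of the value $\varepsilon=\pm1$ by $1+\tau\zeta(\varepsilon-\beta)$.

The two factors lie in $[1/2,3/2]$, have mean one, and differ by $2\tau\zeta$. On that interval, $\sqrt{uv}\le(u+v)/2-(u-v)^2/12$. Hence
$$\mathbb E\sqrt{1-\beta'^2}\le(1-\tau^2/4)\sqrt{1-\beta^2}.$$

Apply $\lceil\ln^{10}n\rceil$ updates to each sign in turn, simultaneously and independently for all $i$. We obtain measure-valued martingales $\nu_i$ with $O(\ln^{11}n)$ steps, starting at the laws of the $\xi_i$. With probability at least $1-1/n$, every terminal measure is within $n^{-5}$ of a point mass in total variation. A draw from the terminal measure has the law of $\xi_i$. Each step has the form
$$\nu_i'=(1+\zeta_i\psi_i)\nu_i,\qquad|\psi_i|\le2\tau,\qquad\int\psi_i\,d\nu_i=0,$$
where $\psi_i$ is determined by the past.

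**Step 3: The sum.** Let $b_i$ and $C_i$ be the mean and covariance of $\xi_i$ under $\nu_i$. The random law $\mathcal N(\sum b_i,\Sigma_0+\sum C_i)$ starts close to the law of $Z'+Z$. It ends close to $\mathcal N(\sum\xi_i,\Sigma_0)$. In one step,
$$b_i'=b_i+\zeta_iv_i,\qquad C_i'=C_i+\zeta_i\Delta_i-\zeta_i^2v_iv_i^{\rm T},$$
where
$$v_i=\int\psi_i(\xi_i-b_i)\,d\nu_i,\qquad\Delta_i=\int\psi_i(\xi_i-b_i)(\xi_i-b_i)^{\rm T}d\nu_i.$$
These satisfy $v_iv_i^{\rm T}\preceq4\tau^2C_i$ and $\pm\Delta_i\preceq2\tau C_i$. Given the past, (L1)–(L3) therefore hold with
$$\Sigma=\Sigma_0+\sum(C_i-\sigma^2v_iv_i^{\rm T}),\qquad\mu_i=\zeta_iv_i,\qquad H_i=\zeta_i\Delta_i-(\zeta_i^2-\sigma^2)v_iv_i^{\rm T},$$
and with $\Gamma_i=C_i/2$, $\Lambda=6\ln^{-3}n$, $\gamma=\Lambda^2$.

The law after the step is $\mathcal N(\sum b_i+\mu,\Sigma+H)$. Proposition 3.1 removes $H$, at resolution $n^{\eta/2}/\sqrt m$ and cost $O(n^{-c})$. The law of $\zeta$ is within $n^{-3}$ of $\mathcal N(0,\sigma^2)$ in total variation. Averaging over the $\zeta_i$ thus returns the law before the step, up to $n^{-2}$. Summing over the $O(\ln^{11}n)$ steps and decreasing $c$ proves the first bound.

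**Step 4: The multiplier sum.** Now put $C_i=\int\xi_i\xi_i^{\rm T}d\nu_i$. The random law $\mathcal N(0,\Sigma_0+\sum C_i)$ starts close to the law of $Z'+Z$. It ends close to the conditional law of $Z'+\sum e_i\xi_i$. At each step, apply Proposition 3.1 with
$$\Sigma=\Sigma_0+\sum C_i,\qquad\mu_i=0,\qquad H_i=\zeta_i\int\psi_i\,\xi_i\xi_i^{\rm T}d\nu_i,$$
with $\Gamma_i=C_i/2$, and with $\Lambda,\gamma$ as before. No averaging of laws is needed, so the expected conditional distances add. ∎

### 7.7. Proof of Proposition 3.3

Write $N=N_y$, $\ell=n^c$ and $a=\eta/5$. Let $c_0$ be the constant of Proposition 3.2 for the exponent $a$. Put
$$\lambda=n^{-(a\wedge c_0)/2},\qquad\delta=n^{-c_1}=\lambda^{1/4},\qquad n_0=n^{4a}.$$

**Step 1: Truncation and blocks.** Let $\xi_i$ be the centered version of $X_i\mathbf 1\{\|X_i\|_\infty\le10\ell\}/(20\ell)$. Multiply $T,Q,G,y$ by $\sqrt n/(20\ell)$.

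By (C1) and (C3), no truncation occurs with probability $1-O(1/n)$, and the discarded coordinates have second moments $O(B_n^2(pn)^{-4})$. Let $(Q,Z)$ be the Gaussian analog of $(T,\sum\xi_i)$. Hoeffding's inequality and Gaussian tails show that
$$T-\sum\xi_i,\qquad G-\sum e_i\xi_i,\qquad Q-Z$$
have sup norm at most $\ell^2$ with probability $1-O(1/n)$. All variances of $Q$ and $Z$ lie in $[n\ell^{-3},n]$.

By Hoeffding's inequality for a random permutation, the summands can be ordered so that $\sum_{i\le t}\operatorname{Var}\xi_{ij}\ge t/(2\ell^3)$ for all $j$ and all $t\ge n_0$. Split them into consecutive blocks. If $t$ summands precede block $b$, its size is $m_b=\lceil\lambda(t+n_0)\rceil$. Pad the last block with zeros. There are $\bar b\lesssim\lambda^{-1}\ln n$ blocks.

Let $Z_0\sim\mathcal N(0,n_0I)$ be independent of everything else. Let $S_b$ be $Z_0+\sum\xi_i$ with the first $b$ blocks replaced by independent Gaussian analogs. Put $m_0=0$ and
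$$\omega_b=\ell^3\sqrt{m_b+n_0},\qquad W_b(x)=\sum_je^{-|x_j-y_j|/\omega_b},\qquad\Phi_b=N-\sum_{h=0}^b\varepsilon_hW_h,$$
where $\varepsilon_0=e$ and $\varepsilon_b=9e^2n^a/\sqrt{m_b}$ for $b\ge1$. The $\omega_b$ are nondecreasing. Since $m_b\ge\lambda n_0$ for $b\ge1$,
$$\sum_{b\ge0}\varepsilon_b\le4,\qquad\sum_{b\ge0}\varepsilon_b\omega_b\le n^{3a}.$$

**Step 2: Replacing block $b$.** The Gaussian part of $S_{b-1}$ has variances between $(t+n_0)/(2\ell^3)$ and $t+n_0$. Split off an independent component $Z'$ carrying the fraction $4\lambda\ell^3$ of its covariance. The variances of $Z'$ lie in $[m_b,4\ell^3m_b]$.

Condition on the sum $x$ of everything other than $Z'$ and block $b$. With probability $1-O(1/n)$, both $S_{b-1}$ and $S_b$ lie in the cube $x+[-\omega_b,\omega_b]^p$.

On this cube, $\Phi_{b-1}$ is a sum of univariate functions whose total variations add up to at most $9eW_b(x)$. Outside a null set, it is therefore a constant plus at most $9eW_b(x)$ times a threshold average. Moreover, $W_b(x)\le eW_b(S_b)$ on the cube. Proposition 3.2 gives
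$$\mathbb P(\Phi_{b-1}(S_{b-1})\le z)\le\mathbb P(\Phi_b(S_b)\le z)+Cn^{-c_0}.$$

With probability $1-O(1/n)$, we have $\|S_0-T\|_\infty\le\omega_0$ and $\|S_{\bar b}-Q\|_\infty\le\omega_0$. In that case
$$\Phi_0(S_0)\le N(T),\qquad\Phi_{\bar b}(S_{\bar b})\ge N(Q)-\Xi',\qquad\text{where }\ \Xi'=2e\sum_{b\ge0}\varepsilon_bW_b(Q).$$
Summing over the blocks yields
$$\mathbb P(N(T)\le z)\le\mathbb P(N(Q)\le z+\Xi')+Cn^{-c_0/2}\ln n.$$
For the reverse inequality, repeat the argument with $\Phi_b=N+\sum_{h\le b}\varepsilon_hW_h$ and the events $\{\Phi_b>z\}$.

For the bootstrap, use $e_i\xi_i$ in place of $\xi_i$ and the second bound of Proposition 3.2. That bound applies because $x$ is independent of the data in block $b$.

**Step 3: Bounding $\Xi'$.** Write $Q=Q'+Q''$ with independent Gaussian parts, where $Q''$ has the law of $\delta\ell^{-2}Q$. Put $\mathcal S=\{j:|Q_j'-y_j|\le\delta\sigma_j/2\}$.

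With probability $1-O(1/n)$, $|Q_j''|\le\delta\sigma_j/4$ for all $j$. Then $|\mathcal S|\le M(\delta)$. The indices outside $\mathcal S$ contribute at most $1/n$ to $\Xi'$, because $\delta\sigma_j/\omega_b\gtrsim\lambda^{-1/4}\ell^{-9/2}\ge\ell^2$.

Given $Q'$, the indices in $\mathcal S$ contribute in expectation at most
$$C|\mathcal S|\,\frac{\ell^4}{\delta\sqrt n}\sum_b\varepsilon_b\omega_b\le|\mathcal S|\,n^{4a-1/2}.$$
By Markov's inequality, $\mathbb P(\Xi'>\Xi)\lesssim n^{-a}$. ∎

### 7.8. Proof of Proposition 3.4

Normalize $\sigma_j=1$, and write $N=N_y(Q)$.

**Part (i).** We use thinning, as in [8, 13]. Let $N'$ count the exceedances of the thresholds $y_j-s$, so that $M(s)\le N'$ almost surely. Retain each coordinate independently with probability $\pi=2^{-h-1}$. Applying (F2) to the retained coordinates gives
$$\mathbb E\{(1-\pi)^N-(1-\pi)^{N'}\}\lesssim s\sqrt{\ln(2p)}.$$
The integrand is nonnegative, and it is at least $1/2-e^{-2}$ on the event $\{N<2^h,\ N'>2^{h+2}\}$. These events, for $0\le h\le1+\log_2p$, cover $\{N'>8(N+1)\}$.

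**Part (ii).** Put $\ell=n^c$, $\delta=n^{-c_1}$, $z=k-1/2$ and $\tau_*=n^{\eta/3-1/2}$. Assume $y_j\ge\ell^{-2}$. For negative thresholds, reverse the sign of the vector $v$ in Step 1. The exponents $C$ below do not depend on $c$, which is chosen last.

Write $Q_j=u_j^{\rm T}g$, where $g=B_1$ for a standard Brownian motion $B$ in $\mathbb R^p$. For $1\le i\le i_*=1+\lceil10/c_1\rceil$, put $s_i=\ell^{-7i}$ and $g_i=B_{1-s_i^2}$. Let $\mathcal F_i$ be the history of $B$ up to time $1-s_i^2$. Let $\Pi_J$ project onto $\operatorname{span}\{u_j:j\in J\}$.

By union bounds, with probability at least $1-1/n$, for all $i,j,J$,
$$|u_j^{\rm T}g_i|\le\ell,\qquad\|\Pi_Jg_i\|^2\le\ell^2|J|/2,\qquad|u_j^{\rm T}(g-g_i)|\le\ell s_i.\tag{10}$$
Let $\mathcal S_i=\{j:|u_j^{\rm T}g_i-y_j|\le2\ell s_i\}$. Under (10), this set contains every $j$ with $|Q_j-y_j|\le\ell s_i$, and each of its members has $|Q_j-y_j|\le3\ell s_i$. Call $j$ *$J$-free* if $\|(I-\Pi_J)u_j\|\ge\ell^{-4}$.

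**Step 1: A shift argument.** Let $J$ be $\mathcal F_i$-measurable, and let $\mathcal T$ be the set of $J$-free members of $\mathcal S_i$. Suppose that $\tau\le\delta$ and $\tau\sqrt{|J|}\le n^{-c_2}$, where $c_2=(c_1\wedge\eta)/10$. We claim that for each fixed $\Delta>0$, outside an event of probability $O(\ell^{-2})$,
$$|N-z|\le\Delta\quad\Longrightarrow\quad M(\tau)\le4\Delta+\ell^C\tau|\mathcal T|.\tag{11}$$

Condition on $\mathcal F_i$, assuming the first two bounds in (10) for this $i$. Starting from $J'=J$, add an index $j$ to $J'$ as long as some $j$ satisfies
$$|u_j^{\rm T}(I-\Pi_{J'})g_i|>\ell\|(I-\Pi_{J'})u_j\|.$$
Each addition increases $\|\Pi_{J'}g_i\|^2$ by more than $\ell^2$. By (10), the process stops with $|J'|\le2|J|$. The vector $v=\Pi_{J'}g_i$ satisfies $\|v\|\le\ell\sqrt{|J|}$ and $|u_j^{\rm T}v|\le2\ell$ for all $j$. Moreover,
$$u_j^{\rm T}v\ge\ell^{-2}-2\ell s_i-\ell^{-3}\ge\ell^{-2}/2\qquad(j\in\mathcal S_i\setminus\mathcal T).$$

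Put $A=\#\{j\in\mathcal T:|Q_j-y_j|\le\ell^6\tau\}$. Let $\mathcal E$ be the set of $g$ for which the third bound in (10) holds for this $i$, $|N-z|\le\Delta$, and
$$\#\{j\in\mathcal S_i\setminus\mathcal T:y_j-\tau\le Q_j\le y_j\}>2\Delta+A.$$
Shift a point $g\in\mathcal E$ by $3h\ell^2\tau v$, for an integer $1\le h\le\ell^2$. Every coordinate moves by at most $\ell^6\tau\le\ell s_i$. So no index outside $\mathcal S_i$ crosses its threshold, and at most $A$ indices in $\mathcal T$ do. All the other coordinates increase by more than $\tau$. Hence $N$ increases by more than $2\Delta$, and the shifted point is not in $\mathcal E$.

The translates $\mathcal E+3h\ell^2\tau v$, $0\le h\le\ell^2$, are therefore disjoint. By (F3),
$$\mathbb P(\mathcal E\mid\mathcal F_i)\le\ell^{-2}+C\ell^4\tau\|v\|/s_i\lesssim\ell^{-2}.$$
Shifts along $-v$ treat the window $(y_j,y_j+\tau]$ in the same way. Outside these two events, $|N-z|\le\Delta$ implies $M(\tau)\le4\Delta+3A$. Finally, $\mathbb E(A\mid\mathcal F_i)\le\ell^6\tau|\mathcal T|/s_i$, and Markov's inequality gives (11).

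**Step 2: Leaving few free indices.** Let $\tau_*<\tau\le\delta$, and put $\tau'=\tau^{3/2}\vee\tau_*$ and $r=\tau^{-7/4}$.

Every nonempty index set $\mathcal T$ has a subset $J$ of size $O(r\ell)$ such that
$$\Big\|(I-\Pi_J)\sum_{j\in\mathcal T}u_ju_j^{\rm T}(I-\Pi_J)\Big\|\le|\mathcal T|/r.\tag{12}$$
To see this, let $\Theta$ be the average of $u_ju_j^{\rm T}+I/r$ over $\mathcal T$. After whitening by $\Theta$, (F1) shows that some sample of size $O(r\ell)$ has average $\succeq\Theta/2$. Restricting to the orthogonal complement of the sample gives (12).

Set $J_0=\emptyset$. Let $\mathcal T_i$ be the set of $J_{i-1}$-free members of $\mathcal S_i$. Obtain $J_i$ by adding to $J_{i-1}$ a subset as in (12) for $\mathcal T_i$.

For $i<i_*$, condition on $\mathcal F_i$ and $\Pi_{J_i}g$. The coordinates indexed by the $J_i$-free members of $\mathcal T_i$ are then Gaussian, with standard deviations at least $\ell^{-4}s_i$. Their correlation matrix has norm at most $\lambda_i=\ell^8|\mathcal T_i|/r$. Let $A_1$ and $A_2$ count those within $3\ell s_{i+1}$ and within $\tau'$ of their thresholds, respectively. Under (10),
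$$|\mathcal T_{i+1}|\le A_1,\qquad A_2\le M(\tau').$$

The larger window has half-width at most $1/\ell$ standard deviations. If a conditional mean is within $\ell$ standard deviations of its threshold, the density varies by a bounded factor on this window. Otherwise the window has probability at most $e^{-\ell^2/3}$. Thus, conditionally,
$$\mathbb EA_1\le C\,\mathbb EA_2/\tau'+n^{-3}.$$
By (F4), $\operatorname{Var}A_2\le\lambda_i\mathbb EA_2$. By the inequalities of Chebyshev and Markov, with probability $1-O(\ell^{-2})$ we have $\mathbb EA_2\le2A_2+\ell^2\lambda_i$ and $A_1\le\ell^2\mathbb EA_1$. Since $r\tau'\ge\delta^{-1/4}$, it follows that
$$|\mathcal T_{i+1}|\le C\ell^2M(\tau')/\tau'+\delta^{1/5}|\mathcal T_i|+n^{-2}.$$
If $|\mathcal S_1|\le n$, iteration and integrality give $|\mathcal T_{i_*}|\le\ell^3M(\tau')/\tau'$.

Step 1 applies with $i=i_*$ and $J=J_{i_*-1}$, because $\tau\sqrt{|J|}\lesssim\sqrt\ell\,\tau^{1/8}$. So on the event $\{|N-z|\le\Delta,\ |\mathcal S_1|\le n\}$, except with probability $O(\ell^{-2})$,
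$$M(\tau)/\tau\le4\Delta/\tau+\ell^CM(\tau')/\tau'.\tag{13}$$

**Step 3: Conclusion.** By (i), $M(\ell^{-3})\le8(N+1)$ except with probability $O(1/\ell)$. On the event in (ii), this forces $N\le2k$ and $|\mathcal S_1|\le24k$.

Apply Step 1 with $i=1$ and $\tau=\tau_*$. Take $J=\mathcal S_1$ if $|\mathcal S_1|\le24k$, and $J=\emptyset$ otherwise. This is allowed because $\tau_*\sqrt k\le n^{-\eta/6}$. In the first case there are no free members of $\mathcal S_1$, so $M(\tau_*)\le4\Delta$.

A bounded number of steps $\tau\mapsto\tau'$ leads from $\delta$ to $\tau_*$. Thus (13) gives $M(\delta)\le\ell^C\Delta/\tau_*$. Take a union bound over the $O(\ln n)$ powers of two $\Delta\in[1/2,4k]$, and choose one with $|N-z|\le\Delta\le2|N-z|$. Except with probability $O(1/\ell)$, the event in (ii) then implies
$$\Delta/2\le\ell^Cn^{-\eta/12}\Delta+n^{\eta/4-1/2}.$$
Since $\Delta\ge1/2$, this is impossible for small $c$ and large $n$. ∎

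### 7.9. Proofs of Theorems 4.1 and 4.2

We may decrease $c$ finitely many times. Take $y=(t,\dots,t)$ with $|t|\ge n^{-c}$, and $z=k-1/2$. Apply Proposition 3.3 with exponent $\eta/4$. Both probabilities $\mathbb P(N_y(Q)\le z\pm\Xi)$ are within $\mathbb P(|N_y(Q)-z|\le\Xi)$ of $\mathbb P(Q_{(k)}\le t)$. Since $\sigma_j\le2B_n\le n^c$, Proposition 3.4(ii) gives
$$|\mathbb P(T_{(k)}\le t)-\mathbb P(Q_{(k)}\le t)|+\mathbb E|\mathbb P^*(G_{(k)}\le t)-\mathbb P(Q_{(k)}\le t)|\lesssim n^{-c}.$$

The law of $Q_{(k)}$ is continuous. Divide each of the two half-lines $|t|\ge n^{-c}$ into $O(n^{c/2})$ intervals of $Q_{(k)}$-probability at most $n^{-c/2}$. By monotonicity, the expected supremum of the bootstrap error is $O(n^{-c/2})$. This proves the first assertion of Theorem 4.2.

Applying it to $(X_i,-X_i)$ gives the first assertion of Theorem 4.1 for $t\ge t_0=n^{-c}$. For smaller $t$, use monotonicity and Markov's inequality in the form
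$$\mathbb P(Q_{[k]}\le t_0)\le\frac{\mathbb E\#\{j:|Q_j|\le t_0\}}{p-k+1}\le2t_0.$$

Now put $\epsilon=n^{-c/2}$. With probability $1-O(\epsilon)$, the bootstrap distribution function is uniformly within $\epsilon$ of the Gaussian one. The bootstrap quantile then lies between the Gaussian quantiles of orders $1-\alpha\pm2\epsilon$, read as $\pm\infty$ outside $(0,1)$. The Gaussian approximation at these two nonrandom points gives the size bound in Theorem 4.1.

The same argument applies to $T_{(k)}$ when the lower of these quantiles exceeds $t_0$. We have
$$\mathbb P(Q_{(k)}>t_0)\ge p^{-1}\mathbb E\#\{j:Q_j>t_0\}-k/p\ge1/2-t_0-k/p.$$
After a final decrease of $c$, this covers the stated range of $\alpha$. ∎

### 7.10. Proofs of Theorem 5.1 and Corollary 5.1

Apply Proposition 3.3 with exponent $\eta/2$ and $z=k-1/2$, and write $N=N_y(Q)$. By Proposition 3.4(i),
$$\Xi\le9n^{\eta/2-1/2}(N+1)$$
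except with probability $O(n^{-c})$. On this event, $N\le z+\Xi$ implies $N\le2k$, and $N\le2k$ implies $\Xi<\kappa+1/2$. Hence
$$N\le z+\Xi\ \Rightarrow\ N<k+\kappa,\qquad N<k-\kappa\ \Rightarrow\ N\le z-\Xi.$$
This proves Theorem 5.1 for $T$. For $G$, apply Markov's inequality to the random remainder and halve $c$.

For the corollary, let $\epsilon=Cn^{-c}$ be the error in Theorem 5.1. We may assume $\alpha+2\epsilon<1$. Choose $t$ with $\mathbb P(Q_{(k-\kappa)}\le t)=1-\alpha-2\epsilon$.

By the theorem at rank $k-2\kappa$, we have $\mathbb P^*(G_{(k-2\kappa)}\le t)<1-\alpha$ with probability at least $1-\epsilon$. In that case $c^G_{1-\alpha}(k-2\kappa)\ge t$. By the theorem at rank $k$, $\mathbb P(T_{(k)}>t)\le\alpha+3\epsilon$. These two bounds prove the claim for $T_{(k)}$. The claim for $T_{[k]}$ follows by using $(X_i,-X_i)$. ∎
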